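# Arcs and Discs of Critical Points of Random Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the set of critical points of an infinitely wide random neural network on $\mathbb S^d$ when the limiting Gaussian field is $C^1$ but not $C^2$, as happens for the ReLU activation. We prove that, for large $d$ and with high probability, this set contains a topological disc of dimension proportional to $d$. The network is not constant on the disc: its output sweeps an interval of length of order $\sqrt d$, which is the order of its whole range. For ReLU networks without biases, of any depth, the disc crosses the decision boundary and approaches, on both sides, the algorithmic threshold of the associated spherical spin glass. With one hidden layer, an almost global minimum is joined to an almost global maximum by an arc along which the gradient vanishes identically. The behaviour that Whitney exhibited in 1935 with a specially constructed function is therefore typical of these networks.

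**Keywords:** Isotropic Gaussian random fields, critical sets, ReLU networks, Whitney arcs, spherical spin glasses.

**MSC codes:** 60G60, 60G17, 58K05, 68T07.

## 1. Introduction

A neural network with random weights converges to a Gaussian field as its layers become wide [19, 15]. When the inputs lie on the sphere $\mathbb S^d$ the limit is isotropic, and the complexity of an architecture can be measured by the geometry of this field. This has been done for the angular power spectrum [11], for level sets [12], and for the fluctuations of nonlinear functionals [10].

Di Lillo [9] carried out this programme for critical points. When the Covariance Regularity Index (CRI) exceeds $2$, the field is $C^2$ and the Kac–Rice formula of [7] applies. The critical set is then finite, and its expected size is bounded, polynomial or exponential in the depth. The ReLU activation has CRI equal to $3/2$ and is not covered. On the basis of simulations, [9, Remark 3.6] conjectures that its critical set is infinite and possibly fractal.

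The present work asks what this set looks like. It is defined by $d$ random equations in $d$ unknowns, so one expects a dust of points. Proposition 3.3 confirms this in low dimension. Our main results show that it is false in high dimension.

First, for every activation with CRI in $(1,2)$ and every depth, the critical set contains a disc of dimension proportional to $d$ on which the output varies by order $\sqrt d$ (Theorem 3.4). Second, for ReLU the disc joins large negative outputs to large positive ones. With one hidden layer it covers asymptotically the entire range of the network (Theorem 3.5). One can thus travel from almost the minimum to almost the maximum without ever meeting a nonzero gradient. That a $C^1$ function can be non-constant on an arc of critical points is a classical counterexample of Whitney [23]. We know of no earlier result producing arcs of critical points for a nondegenerate Gaussian field.

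*Table 1. Informal description of the critical set, with $\beta$ the CRI.*

| Regularity | Input dimension | Critical set | Example |
|---|---|---|---|
| $\beta>2$ | any | finite [9] | Gaussian, $\tanh$ |
| $1<\beta<2$ | $d<1/(2-\beta)$ | totally disconnected | ReLU on the circle |
| $1<\beta<2$ | $d$ large | contains a disc of dimension $cd$ on which the output is not constant | ReLU, leaky ReLU |

The closest connectivity results concern fractal percolation [5] and the thick points of log-correlated fields, which Ding, Gwynne and Zhuang [13] showed to contain paths in high dimension. Thick points are defined by one scalar condition. Here the number of conditions equals the dimension.

Our method starts from spin glass theory. Subag [21] showed how to reach the sphere from inside the ball by small orthogonal steps chosen from the Hessian. Montanari and Subag [18] applied this idea to the squared norm of a smooth random map with independent components, in order to find approximate zeros. Our starting points come from the iteration of Bolthausen [4], in the form used by Sellke [20].

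We add three things. We treat a gradient field, with exact control of the value of the field. We make the steps depend continuously on a number of parameters proportional to $d$. Finally, we continue through infinitely many scales, which forces us to steer around the infinitely many regions where the random matrix estimates fail.

Section 2 collects background material and Section 3 states the results. The two theorems are proved in Section 4. Appendix A proves Proposition 3.3, Appendix B deals with the exceptional regions, and Appendix C constructs the starting points.

## 2. Background and notation

### 2.1. Spherical random fields

Let $\xi(u)=\sum_{p\ge0}a_pu^p$ with $a_p\ge 0$ and $\xi(1)=1$. For every $d$ there is a centred isotropic Gaussian field $T$ on $\mathbb S^d$ with covariance $\xi(\langle x,y\rangle)$. We write $\nabla T$ for its spherical gradient and
$$\operatorname{Crit}(T):=\{x\in\mathbb S^d:\nabla T(x)=0\}.$$
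The function $\xi$ is kept fixed as $d$ varies. "With high probability" (w.h.p.) means on an event whose probability tends to $1$ as $d\to\infty$.

We use Dudley's entropy bound [1, Section 1.3] and Gaussian concentration [17]. The latter states that a function of a standard Gaussian sequence which is $\lambda$-Lipschitz under $\ell^2$ shifts exceeds its mean, or its median, by more than $s$ with probability at most $e^{-s^2/2\lambda^2}$.

### 2.2. Random neural networks

Given an activation $\sigma$ and a bias variance $\Lambda_b\in[0,1)$, let
$$\kappa(u):=\Lambda_W\,\mathbb E\big[\sigma(Z_1)\,\sigma(uZ_1+\sqrt{1-u^2}\,Z_2)\big]+\Lambda_b .$$
Here $Z_1,Z_2$ are independent standard Gaussian variables and $\Lambda_W$ is chosen so that $\kappa(1)=1$. The Hermite expansion of $\sigma$ shows that $\kappa$ is a power series with nonnegative coefficients. As in [9], the infinitely wide network of depth $L$ is the Gaussian field $T_L$ with $\xi=\kappa_L$, the $L$-fold composition of $\kappa$.

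For the ReLU $\sigma(x)=\max(0,x)$ with $\Lambda_b=0$ one has [8]
$$\kappa(0)=\frac1\pi,\qquad \kappa'(u)=1-\frac{\arccos u}{\pi},\qquad \kappa''(u)=\frac1{\pi\sqrt{1-u^2}}. \tag{2.1}$$

### 2.3. Gaussian orthogonal matrices

A GOE matrix is a symmetric $N\times N$ matrix whose entries on and above the diagonal are independent centred Gaussians, with variance $2/N$ on the diagonal and $1/N$ above it.

Let $\mathcal F$ be the real Hilbert space having as orthonormal basis the finite words in the letters $1,2$, including the empty word $\mathbf 1$. Let $l_i$ prefix the letter $i$, so that $l_i^*l_j=\delta_{ij}I$, and put $\mathsf s_i=l_i+l_i^*$. Voiculescu's asymptotic freeness theorem [2, Theorem 5.4.2] states that, for independent GOE matrices $A,W$ and every noncommutative polynomial $p$,
$$N^{-1}\operatorname{tr}p(A,W)\longrightarrow\langle\mathbf 1,p(\mathsf s_1,\mathsf s_2)\mathbf 1\rangle\quad\text{in probability}. \tag{2.2}$$

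## 3. Main results

We first describe the covariances that we consider.

**Definition 3.1.** Let $\beta\in(1,2)$. We say that $\xi$ has *CRI equal to $\beta$* if $\xi'(1)<\infty$ and, for some $a>0$,
$$\xi(1-s)=1-\xi'(1)s+as^\beta+o(s^\beta)\qquad\text{as } s\downarrow0 .$$

**Remark 3.2.** This is the expansion at $1$ required in [9, Definition 3.1], with a nonzero singular coefficient. It is preserved by composition, so it passes from $\kappa$ to $\kappa_L$. It is also preserved by the substitution $u\mapsto\Lambda_b+(1-\Lambda_b)u$, which accounts for a bias in the first layer. ReLU and leaky ReLU have $\beta=3/2$.

All derivatives of $\xi$ are monotone on $[0,1)$. Hence the monotone density theorem [3, Section 1.7] allows us to differentiate the expansion:
$$\xi^{(j)}(q)\sim a\,|\beta(\beta-1)\cdots(\beta-j+1)|\,(1-q)^{\beta-j}\qquad(q\uparrow1,\ j\ge2). \tag{3.1}$$

The size of the critical set follows from classical arguments, which we give in Appendix A.

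**Proposition 3.3.** *Let $\xi$ have CRI $\beta\in(1,2)$ and let $d\geq 1$. The Hausdorff dimension of $\operatorname{Crit}(T)$ is almost surely at most $(2-\beta)d$, with equality with positive probability. In particular, $\operatorname{Crit}(T)$ is almost surely totally disconnected if $d<1/(2-\beta)$.*

The function $\xi'(q)-q\xi''(q)$ decreases strictly on $[0,1)$ from $\xi'(0)$ to $-\infty$. Let $q_*$ be its zero, and set
$$E_*:=\sqrt{q_*\xi'(q_*)}+\int_{q_*}^1\sqrt{\xi''(q)}\,dq .$$
This is the expression for the algorithmic threshold of a spherical spin glass with mixture $\xi$ [21, 20]. Let $\mathbb D^k$ be the closed unit ball of $\mathbb R^k$. Our first result holds for all activations with CRI in $(1,2)$ and all depths.

**Theorem 3.4.** *Let $\xi$ have CRI $\beta\in(1,2)$. There is $E_-<E_*$ with the following property. For every compact interval $I\subset(E_-,E_*)$ there is $c>0$ such that, w.h.p. and with $k=\lfloor cd\rfloor$, there is a continuous injective map*
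$$\Gamma:I\times\mathbb D^k\to\mathbb S^d$$
*satisfying, for all $(E,z)$ and $(E',z')$,*
$$\nabla T(\Gamma(E,z))=0,\qquad T(\Gamma(E,z))=E\sqrt{d+1},\qquad |\Gamma(E,z)-\Gamma(E',z')|\ge c|z-z'|. \tag{3.2}$$
*If $\xi'(0)=0$, one can take $E_-=-E_*$.*

Each curve $E\mapsto\Gamma(E,z)$ is an arc of critical points along which $T$ is strictly increasing. Each slice $z\mapsto\Gamma(E,z)$ is a disc of critical points inside one level set. Our second result gives the full interval for ReLU.

**Theorem 3.5.** *Let $\sigma$ be the ReLU and let $\Lambda_b=0$.*

*(i) For every $L\ge1$, Theorem 3.4 holds for $T_L$ with $E_-=-E_*$.*

*(ii) For $L=1$ we have $\max T_1/\sqrt d\to E_*$ and $\min T_1/\sqrt d\to-E_*$ in probability, where $E_*\approx0.991$. Consequently, for every $\varepsilon>0$, w.h.p. there is an arc on which $\nabla T_1\equiv0$ and along which $T_1$ increases from below $(1-\varepsilon)\min T_1$ to above $(1-\varepsilon)\max T_1$.*

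**Remark 3.6.** The conclusion of Theorem 3.4 fails for CRI greater than $2$ by [9], and it fails in low dimension by Proposition 3.3. The arcs cannot be rectifiable, since $T$ would then be constant along them. Our constants are not explicit, and we do not determine the least dimension in which arcs appear.

**Remark 3.7.** The phenomenon is visible at finite width. Let $T^{(n)}(x)=\sqrt{2/n}\sum_{j\le n}v_j\sigma(\langle w_j,x\rangle)$ be a ReLU network with standard Gaussian weights, and compute its gradient with $\sigma'=\mathbb I_{(0,\infty)}$. The pair $(T^{(n)},\nabla T^{(n)})$ is an empirical process indexed by VC-subgraph classes with a square-integrable envelope. It therefore converges in law to $(T_1,\nabla T_1)$ in the uniform norm [22, Sections 2.5–2.6].

Now fix $0<E<E_*$ and a large $d$. By the portmanteau theorem, for every $\varepsilon>0$ and all large $n$, with probability close to one there is a path from output $-E\sqrt d$ to output $E\sqrt d$ on which $|\nabla T^{(n)}|<\varepsilon$. The dimension needed does not depend on $\varepsilon$.

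## 4. Proofs

We extend the field to the unit ball and construct a region that can approach the sphere only at critical points of a prescribed height. The boundary of this region is concave in many directions. This allows a whole continuous family of points to be pushed to the sphere without leaving the region.

Section 4.2 states the three ingredients and Section 4.3 deduces Theorem 3.4. The technical lemmas follow in Section 4.4, and Theorem 3.5 is proved in Section 4.5.

### 4.1. Notations

Put $N=d+1$ and let $\mathbb B$ be the open unit ball of $\mathbb R^N$. For $x\in\mathbb B$ we write $q=|x|^2$ and $Q=Q_x=1-|x|^2$, and $\Pi_x$ is the orthogonal projection onto $x^\perp$. Functions of one variable are evaluated at $q$ unless stated otherwise. Constants $c,C$, and those implicit in $\asymp$, do not depend on $N$, except in the proof of Lemma 4.3 and in Appendix A.

**The extension.** Let $G_p\in(\mathbb R^N)^{\otimes p}$ be independent standard Gaussian tensors and put
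$$H(x):=N^{-1/2}\sum_{p\ge0}\sqrt{a_p}\,\langle G_p,x^{\otimes p}\rangle,\qquad |x|\le1 .$$
This field has covariance $\xi(\langle x,y\rangle)/N$ and is smooth in $\mathbb B$. We take $T=\sqrt N\,H|_{\mathbb S^d}$.

Let $H_m$ be the part of the sum with $2^m\le p<2^{m+1}$. By (3.1) at $q=1-2^{-m}$, the corresponding $a_p$ have sum $O(2^{-m\beta})$. Let $\Omega$ be an antisymmetric matrix of norm at most $1$. On the closed ball, the derivative of $x^{\otimes p}$ along $\Omega x$ is $p^2$-Lipschitz in $x$. It has norm at most $\sqrt p$, because $\Omega x\perp x$. Dudley's bound gives
$$\mathbb E\sup_{|x|\le1}|H_m|\le C\sqrt{m+1}\,2^{-m\beta/2},\qquad \mathbb E\sup_{|x|\le1}|\langle\Omega x,\nabla H_m(x)\rangle|\le C\sqrt{m+1}\,2^{-m(\beta-1)/2}. \tag{4.1}$$
Hence $H$ and all the functions $\langle\Omega x,\nabla H(x)\rangle$ are almost surely continuous up to the sphere, and $T$ is $C^1$. In particular, for $x_n\in\mathbb B$ and real numbers $\mu_n$,
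$$x_n\to x\in\mathbb S^d\ \text{ and }\ \nabla H(x_n)-\mu_nx_n\to0\quad\Longrightarrow\quad x\in\operatorname{Crit}(T). \tag{4.2}$$
Dudley's bound and concentration also show that, for fixed $q_+<1$, w.h.p.
$$|\nabla H(x)|+\|\nabla^2H(x)\|_{\rm op}\le C\qquad\text{for all }|x|^2\le q_+ . \tag{4.3}$$

**The normalized Hessian.** Let $\ell=\log\xi''$. For $x\neq0$ set
$$A(x):=\frac{\nabla^2H(x)}{\sqrt{\xi''}},\qquad \|v\|_x^2:=\ell'|v|^2+\ell''\langle x,v\rangle^2,\qquad \omega:=\min(\ell',\,\ell'+q\ell'').$$
Then $\|v\|_x^2\ge\omega|v|^2$. The numbers $q\ell'$ and $q(\ell'+q\ell'')$ are the mean and the variance of the nondegenerate law with generating function $s\mapsto\xi''(qs)/\xi''(q)$. Thus $\omega>0$ on $(0,1)$.

By (3.1), both $Q\ell'$ and $Q^2\ell''$ tend to $2-\beta$ as $q\uparrow1$. Therefore, on $\{q\ge q_-\}$ for any fixed $q_->0$,
$$\xi''\asymp Q^{\beta-2},\qquad \ell'\asymp\omega\asymp Q^{-1},\qquad \|v\|_x^2\asymp\frac{|v|^2}{Q}+\frac{\langle x,v\rangle^2}{Q^2}. \tag{4.4}$$

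**The function $\Theta$.** For $w\in[0,1]$ and $y\ge0$ let
$$\psi(w):=1-\sqrt{1-w^2},\qquad \Theta(y):=\max_{0\le w\le1}\big(2w\sqrt y-\psi(w)^2\big).$$
The function $\Theta$ is nondecreasing. With $y_0:=64/25$, it satisfies
$$\Theta(\theta y)\ge\theta\,\Theta(y)\quad(0\le\theta\le1),\qquad \Theta(y)\ge y^{2/3}\quad(y\le1),\qquad \Theta(y_0)>y_0 . \tag{4.5}$$
For the first inequality, replace $w$ by $\sqrt\theta\,w$ and use the convexity of $\psi$. For the second, take $w=y^{1/6}$ and use $\psi(w)\le w^2$. For the third, $w=12/13$ gives $\frac{192}{65}-\frac{64}{169}>2.57$.

### 4.2. Three ingredients

For $|t|\le1$ define
$$M_t(x):=\nabla H(x)-2t\sqrt{\xi''}\,x,\qquad e_t(x):=H(x)+t\int_q^1\sqrt{\xi''(u)}\,du .$$
We shall keep $|M_t|^2$ below a function of $q$ that vanishes at $q=1$.

**Definition 4.1.** A *barrier* is a continuous function $b:[0,1)\to(0,\infty)$, smooth on $(0,1)$, such that on every interval $[q_-,1)$ with $q_->0$,
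$$b\asymp Q^{\beta-1}\qquad\text{and}\qquad \inf\Big(\Theta\Big(\frac{b\,\omega}{\xi''}\Big)+\frac{b'}{\xi''}\Big)>0 .$$

**Proposition 4.2.** *Let $b$ be a barrier, $0<q_-<q_+<1$ and $0<t_+<1$. There are $c,K>0$ such that w.h.p. there is a smooth function $\Phi:\mathbb B\to[0,\infty)$, vanishing on $\{q\le q_+\}$, with the following property. For all $|t|\le t_+$ and $E\in\mathbb R$, the Hessian of*
$$f_{t,E}(x):=\frac{|M_t(x)|^2}{(1-t^2)\,b(q)}+K^2\,\frac{(e_t(x)-E)^2}{Q^\beta}+\Phi(x)-1 \tag{4.6}$$
*has at least $cN$ negative eigenvalues at every zero of $f_{t,E}$ with $q\ge q_-$.*

The second ingredient is deterministic.

**Lemma 4.3.** *Let $P\subset\mathbb R^k$ be compact, let $V\subset\mathbb R^N$ be a subspace of codimension at most $k$, and let $q_->0$. Let $f:P\times(\mathbb B\setminus\{0\})\to\mathbb R$ be continuous together with its first three derivatives in $x$. Suppose that $\nabla^2_xf$ has at least $2k+4$ negative eigenvalues at every zero of $f$ with $q\ge q_-$.*

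*Let $x_0:P\to\{q_-\le q<1\}$ be continuous, with $f(s,x_0(s))<0$ for all $s$. Then there are continuous maps $x_n:P\to\mathbb B$, converging uniformly to a map $P\to\mathbb S^d$, such that $x_n(s)-x_0(s)\in V$ and $f(s,x_n(s))<0$ for all $s$ and $n$.*

The third ingredient supplies starting points when $\xi'(0)>0$. Put $r_*=\sqrt{q_*}$, and for $|r|\le r_*$ let
$$t_r:=r\sqrt{\xi''(r^2)/\xi'(r^2)},\qquad \mathcal E(r):=r\sqrt{\xi'(r^2)}+t_r\int_{r^2}^1\sqrt{\xi''(u)}\,du .$$
The ratio $q\xi''/\xi'$ is the mean of an exponential family, hence increasing in $q$. So $t_r$ increases from $-1$ to $1$. The function $\mathcal E$ is odd and continuous, and for $0<r<r_*$
$$\mathcal E'(r)=(1-t_r^2)\sqrt{\xi'(r^2)}+\frac{dt_r}{dr}\int_{r^2}^1\sqrt{\xi''(u)}\,du>0 .$$
Thus $\mathcal E$ is a homeomorphism of $[-r_*,r_*]$ onto $[-E_*,E_*]$.

**Lemma 4.4.** *Suppose that $\xi'(0)>0$ and let $\eta>0$. W.h.p. there is a continuous curve $y:[-r_*,r_*]\to\{q\le q_*\}$, contained in a subspace of dimension bounded independently of $N$, such that for all $r$*
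$$\big||y(r)|^2-r^2\big|+\Big|H(y(r))-r\sqrt{\xi'(r^2)}\Big|+\Big||M_{t_r}(y(r))|-(1-t_r^2)\sqrt{\xi'(r^2)}\Big|\le\eta . \tag{4.7}$$

Lemma 4.4 is proved in Appendix C.

### 4.3. Proof of Theorem 3.4

**Step 1: barriers exist.** The function $Q\omega$ is bounded on $(0,1)$. Near $1$ this is (4.4). Near $0$ it holds because $\omega\le(q\ell')'$ and $q\ell'$ is analytic at $0$. Choose a smooth $\omega_0$ with $\omega/2\le\omega_0\le\omega$, and for small $\theta>0$ let
$$b(q):=\theta\int_q^1(1-u)\,\omega_0(u)\,\xi''(u)\,du .$$
Then $b\asymp Q^{\beta-1}$, and $b\ge c\,\theta\, Q\xi''$ with $c$ independent of $\theta$.

Put $y=-b'/\xi''=\theta Q\omega_0$. Then $y\le C\theta$ and $b\omega/\xi''\ge cy$. If $\theta$ is small, (4.5) gives $\Theta(b\omega/\xi'')\ge(cy)^{2/3}\ge2y$. Since $y$ is bounded below on each $[q_-,1)$, the function $b$ is a barrier.

**Step 2: a criterion.** Suppose that $\xi'(0)>0$. Let $b$ be any barrier, and let $J\subset(-r_*,r_*)$ be a compact interval such that
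$$\xi'(r^2)-r^2\xi''(r^2)<b(r^2)\qquad\text{for all }r\in J. \tag{4.8}$$
We show that the conclusion of the theorem holds for $I=\mathcal E(J)$.

Take $q_+=(1+q_*)/2$ and a small $\eta>0$, and work on the events of (4.3) and Lemma 4.4. Choose a unit vector $u$ and a $k$-dimensional subspace $U$, orthogonal to each other and to the curve $y$. Identify $\mathbb D^k$ with the unit ball of $U$. For $s=(E,z)\in P:=I\times\mathbb D^k$, put $r=\mathcal E^{-1}(E)$ and
$$x_0(s):=y(r)+\eta(u+z).$$
Let $t(s)$ be the solution $t$ of the linear equation $e_t(x_0(s))=E$. Both $x_0$ and $t$ are continuous, and $\eta^2\le|x_0|^2\le q_+$ when $\eta$ is small.

By (4.3) and (4.7), $t(s)$ is close to $t_r$. Likewise, the first term of $f_{t(s),E}(x_0(s))$ is close to
$$\frac{(1-t_r^2)\,\xi'(r^2)}{b(r^2)}=\frac{\xi'(r^2)-r^2\xi''(r^2)}{b(r^2)}<1 .$$
Both errors tend to $0$ with $\eta$, uniformly in $s$ and $N$. Fix $\eta$ so that this first term is less than $1$ and $|t(s)|\le t_+$ for a constant $t_+<1$.

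Apply Proposition 4.2 with $q_-=\eta^2$, and let $f(s,x)=f_{t(s),E}(x)$. The second and third terms of (4.6) vanish at $x_0(s)$, so $f(s,x_0(s))<0$. If $k=\lfloor cd\rfloor$ with $c\le\eta$ small, Lemma 4.3 applies with $k+1$ in place of $k$ and with $V=U^\perp$. Let $\Gamma=\lim x_n$.

The inequality $f(s,x_n(s))<0$ gives
$$|M_{t(s)}(x_n(s))|^2\le b(|x_n(s)|^2)\to0,\qquad e_{t(s)}(x_n(s))\to E .$$
By (4.2) and the continuity of $H$, the point $\Gamma(s)$ is critical and $H(\Gamma(s))=E$. The orthogonal projection of $\Gamma(s)$ onto $U$ is $\eta z$. This proves (3.2), which implies that $\Gamma$ is injective.

**Step 3: conclusion.** Suppose that $\xi'(0)>0$. The left side of (4.8) vanishes at $r_*$, so the barrier of Step 1 satisfies (4.8) on some interval $(r_-,r_*)$. We take $E_-=\mathcal E(r_-)$.

If $\xi'(0)=0$, then $q_*=0$, $\nabla H(0)=0$, and $H(0)\to0$ in probability. We repeat Step 2 with $y\equiv0$ and any compact $I\subset(-E_*,E_*)$. Now $t(s)$ is close to $E/E_*$ and the first term of (4.6) is close to $0$, so the same argument applies. ∎

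### 4.4. Technical lemmas

**Proof of Lemma 4.3.** We first prove a selection principle.

*If $B(s)$, $s\in P$, is a continuous family of symmetric operators on a Euclidean space, each with at least $k+1$ negative eigenvalues, then there is a continuous unit vector $\delta(s)$ with $\langle\delta(s),B(s)\delta(s)\rangle<0$.*

By compactness, there is $\theta>0$ such that each $B(s)$ has $k+1$ eigenvalues at most $-3\theta$. Take a Lipschitz family $\widetilde B$ within $\theta$ of $B$ in operator norm, and let $B_-$ be the negative part of $\widetilde B+\theta I$. Then $B_-$ is Lipschitz and has $k+1$ eigenvalues of modulus at least $\theta$. The form $B$ is negative definite on its range.

Let $g$ be uniform in the unit ball. For each $s$ we have $\mathbb P(|B_-(s)g|\le\eta)=O(\eta^{k+1})$, while $P$ has an $\eta$-net of size $O(\eta^{-k})$. Letting $\eta\to0$, we see that almost surely $B_-(s)g\ne0$ for all $s$. We take $\delta=B_-g/|B_-g|$.

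We now turn to the lemma. Write $Q_0(s)=1-|x_0(s)|^2$. It suffices to construct a continuous $x_1$ with $x_1-x_0\in V$, $f(s,x_1(s))<0$ and
$$0<1-|x_1|^2\le\tfrac34Q_0,\qquad |x_1-x_0|^2\le Q_0 ,$$
because iteration then gives a uniformly convergent sequence.

Consider the compact set $\mathcal K=\{(s,x):|x_0(s)|^2\le|x|^2\le1-Q_0(s)/4\}$. For some $\theta>0$, the Hessian has $2k+4$ eigenvalues below $-\theta$ at all points of $\mathcal K$ where $|f|\le\theta$. Hence, for $\lambda$ large,
$$B:=\nabla_x^2f+(\theta-\lambda|f|)I$$
has at least $2k+4$ negative eigenvalues everywhere on $\mathcal K$.

For a large integer $m$ let $h=h(s)=\sqrt{Q_0(s)/(2m)}$. Starting from $y_0=x_0$, set $y_{j+1}=y_j+h\delta_j$ for $j<m$. Here $\delta_j:P\to V$ is a continuous unit vector such that
$$\langle\delta_j,B(s,y_j)\delta_j\rangle<0,\qquad |\langle\delta_j,v\rangle|\le h^2\quad\text{for }v\in\{y_j,\ y_j-x_0,\ \nabla_xf(s,y_j)\}.$$
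To find it, apply the selection principle to the restriction to $V$ of the form $B(s,y_j)+\mu\sum_vvv^\top$. This restriction has at least $(2k+4)-k-3=k+1$ negative eigenvalues. For $\mu$ large, its negativity at $\delta_j$ forces all the required inequalities.

At each step, $|y_j|^2$ and $|y_j-x_0|^2$ increase by amounts within $2h^3$ of $h^2$. For $h\le1/4$ the points therefore stay in $\mathcal K$, and $x_1=y_m$ satisfies the two required bounds. Finally, if $f(s,y_j)<0$, Taylor's formula gives
$$f(s,y_{j+1})\le\Big(1-\frac{\lambda h^2}2\Big)f(s,y_j)-\frac{\theta h^2}2+Ch^3 .$$
The constant $C$ does not depend on $m$, so the right side is negative when $m$ is large. ∎

We next describe the directions in which (4.6) is concave. Let $|t|\le1$, $\tau=\sqrt{1-t^2}$ and $w\in[0,1]$. A unit vector $\delta$ is *$(t,w,\varepsilon)$-adapted* to a pair of symmetric matrices $(A,W)$ if
$$|\langle\delta,A\delta\rangle-2t|\le\varepsilon,\qquad |(A-2t)\delta|\le\tau\psi(w)+\varepsilon,\qquad \langle\delta,W\delta\rangle\le-2\tau w+\varepsilon .$$
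Let $\mathcal G(\varepsilon,m)$ be the set of pairs that have, for every $(t,w)$, a subspace of dimension at least $m$ all of whose unit vectors are $(t,w,\varepsilon)$-adapted. This class is stable in two ways.

- **(S1)** A perturbation of the pair of total rank at most $m'$ maps $\mathcal G(\varepsilon,m)$ into $\mathcal G(\varepsilon,m-m')$.
- **(S2)** A perturbation of total squared Hilbert–Schmidt norm at most $\varepsilon^2m'$ maps $\mathcal G(\varepsilon,m)$ into $\mathcal G(2\varepsilon,m-m')$.

For (S1), intersect the subspace with the kernels of the two perturbations. For (S2), take the vectors orthogonal to their eigenvectors with eigenvalue of modulus above $\varepsilon$. There are at most $m'$ such eigenvectors.

**Lemma 4.5.** *For every $\varepsilon>0$ there is $c>0$ such that a pair of independent GOE matrices belongs w.h.p. to $\mathcal G(\varepsilon,cN)$.*

**Proof.** By uniform continuity it suffices to treat one pair $(t,w)$ with $|t|<1$ and $0<w<1$. Put $\bar w=\sqrt{1-w^2}$ and
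$$R=\begin{pmatrix}t&-\tau\\ \tau\bar w&t\bar w\end{pmatrix},\qquad v=\begin{pmatrix}\tau w\\ tw\end{pmatrix}.$$
Then $R^\top R+vv^\top=I$. Moreover $\|R^2\|_{\rm op}<1$, since $R$ is a rotation different from $\pm I$ followed by a strict contraction of the second axis. Hence $y\mapsto(\langle v,R^ny\rangle)_{n\ge0}$ is an isometry of $\mathbb R^2$ into $\ell^2$ which intertwines $R$ with the backward shift $\mathsf S$.

Let $F$ be the image of $(1,0)^\top$ and let $\mathsf J=\mathsf S+\mathsf S^*$. Then
$$F_0=\tau w,\qquad\langle F,\mathsf JF\rangle=2t,\qquad |\mathsf JF|^2=1+(R^\top R)_{11}+2(R^2)_{11}=4t^2+\tau^2\psi(w)^2 .$$
At the cost of an arbitrarily small error in these identities, replace $F$ by a finitely supported unit sequence.

On $\mathcal F$ define $\mathsf V=\sum_nF_n\,l_1^nl_2$. Then $\mathsf V^*l_2=F_0I$, and $\mathsf V^*g(\mathsf s_1)\mathsf V=\langle F,g(\mathsf J)F\rangle I$ for every polynomial $g$. Let
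$$\zeta=m^{-1/2}\sum_{j=1}^m(-\mathsf V)^j\mathbf 1 .$$
The $j$-th summand involves only words with exactly $j$ letters $2$, and $\mathsf s_1$ preserves the span of these words. Therefore $|\zeta|=1$ and
$$\langle\zeta,g(\mathsf s_1)\zeta\rangle=\langle F,g(\mathsf J)F\rangle,\qquad\langle\zeta,\mathsf s_2\zeta\rangle=-2(1-1/m)F_0 .$$
So $\zeta$ can be made $(t,w,\varepsilon/2)$-adapted to $(\mathsf s_1,\mathsf s_2)$. Being a finite combination of words, it equals $p(\mathsf s_1,\mathsf s_2)\mathbf 1$ for a real polynomial $p$.

Put $Y=p(A,W)$, and let $B$ be any of the four matrices $Y^\top XY$ with $X\in\{I,A,(A-2t)^2,W\}$. W.h.p. $\|B\|_{\rm op}\le C$. By (2.2), $N^{-1}\operatorname{tr}B$ converges to the corresponding quadratic form at $\zeta$.

Fix a subspace $U_0$ of dimension $\lceil cN\rceil$. The law of $B$ is invariant under orthogonal conjugation. Concentration on the sphere and a $\frac14$-net of size $9^{\lceil cN\rceil}$ then show that w.h.p.
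$$|\langle y,By\rangle-N^{-1}\operatorname{tr}B|\le C\sqrt c\qquad\text{for all unit }y\in U_0 .$$
For small $c$, the map $Y$ is injective on $U_0$ and $YU_0$ is the required subspace. ∎

The pair formed by $A(x)$ and its normalized derivative is essentially a pair of independent GOE matrices. However, the conclusion of Lemma 4.5 cannot be expected at all $x$, because the ball contains infinitely many scales. The next lemma, proved in Appendix B, encloses the exceptional points by a function that is itself concave in almost all directions.

**Lemma 4.6.** *Let $\varepsilon>0$ and $0<q_-<q_+<1$. There are $c_1,C_1>0$ such that w.h.p. there is a smooth $\Phi:\mathbb B\to[0,\infty)$, vanishing on $\{q\le q_+\}$, with the following properties at every $x$ with $q\ge q_-$ and $\Phi(x)\le1$.*

*(a) For all $v\ne0$, the pair $\big(A(x),\,\partial_vA(x)/\|v\|_x\big)$ belongs to $\mathcal G(\varepsilon,c_1N)$.*

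*(b) $Q\,\langle\delta,\nabla^2\Phi(x)\delta\rangle\le-\Phi(x)+\varepsilon$ for all unit $\delta$ in a subspace of codimension at most $C_1$.*

**Proof of Proposition 4.2.** Let $\Phi$ be given by Lemma 4.6, with $\varepsilon<(1-t_+)/2$ to be chosen. In this proof, $c$, $C$ and $C_0$ do not depend on $\varepsilon$. Call $f_1,f_2$ the first two terms of (4.6). Let $x$ be a zero with $q\ge q_-$, so that $f_1+f_2+\Phi=1$ at $x$.

Let $\delta$ be a unit vector orthogonal to $x$ and to $\nabla H(x)$. Dots denote derivatives at $h=0$ along $x+h\delta$, so that $\dot q=0$ and $\ddot q=2$. Write $M=M_t(x)$, $\tau=\sqrt{1-t^2}$ and $\alpha=\langle\delta,(A-2t)\delta\rangle$. From $\nabla^2H=\sqrt{\xi''}A$ we get
$$\dot M=\sqrt{\xi''}\,(A-2t)\delta,\qquad \langle v,\ddot M\rangle=\sqrt{\xi''}\,\big(\langle\delta,\partial_vA\,\delta\rangle+\ell'\langle x,v\rangle\,\alpha\big),$$
$$\dot e_t=0,\qquad\ddot e_t=\sqrt{\xi''}\,\alpha .$$

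Let $W=\partial_vA/\|v\|_x$ with $v=M$, or with any $v\ne0$ if $M=0$. Put $Y=\|M\|_x/(\tau\sqrt{\xi''})$. By (4.4) we have $|\ell'\langle x,M\rangle|\le C\|M\|_x$. Hence
$$\frac b{2\xi''}\,\ddot f_1\le\frac{|(A-2t)\delta|^2}{\tau^2}+\frac Y\tau\big(\langle\delta,W\delta\rangle+C|\alpha|\big)-f_1\frac{b'}{\xi''}. \tag{4.9}$$

Now require $\delta$ to be $(t\pm\varepsilon,w,\varepsilon)$-adapted to $(A,W)$. Then $\varepsilon\le\pm\alpha\le3\varepsilon$, and we choose the sign so that $\alpha\,(e_t(x)-E)\le0$. The right side of (4.9) is at most
$$\psi(w)^2+C\varepsilon-Y(2w-C_0\varepsilon)-f_1\,b'/\xi'' .$$
Put $y=f_1b\omega/\xi''$. Then $y\le C$, and $Y\ge\sqrt y$ because $\|M\|_x^2\ge\omega|M|^2$. Let $w_0$ attain the maximum in $\Theta(y)$, and take $w=\max(w_0,C_0\varepsilon)$. Since $2w-C_0\varepsilon\ge0$, the last display is at most
$$-\Theta(y)-f_1\frac{b'}{\xi''}+C\varepsilon\ \le\ -f_1\Big(\Theta\Big(\frac{b\omega}{\xi''}\Big)+\frac{b'}{\xi''}\Big)+C\varepsilon ,$$
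where we used (4.5) and $f_1\le 1$. As $b$ is a barrier and $\xi''/b\asymp1/Q$, we obtain
$$Q\ddot f_1\le-cf_1+C\varepsilon .$$

For the second term, using $\sqrt{f_2}\geq f_2$,
$$Q\ddot f_2=2K^2Q^{1-\beta}\sqrt{\xi''}\,(e_t-E)\,\alpha+2\beta f_2\le-cK\varepsilon\sqrt{f_2}+4f_2\le-f_2 ,$$
once we set $K=5/(c\varepsilon)$.

If $\delta$ also lies in the subspace of Lemma 4.6(b), we conclude that
$$Q\ddot f_{t,E}\le-c\,(f_1+f_2+\Phi)+C\varepsilon=-c+C\varepsilon .$$
This is negative for small $\varepsilon$. By Lemma 4.6, all the conditions imposed on $\delta$ hold on the unit sphere of a subspace of dimension at least $c_1N-C_1-2$. ∎

### 4.5. Proof of Theorem 3.5

Let $\xi=\kappa_L$ with $\kappa$ as in (2.1). We need a barrier satisfying (4.8) for all $r$. Put $n=\xi''/\xi'$ and $\lambda=\frac32(1-1/L)$.

**Lemma 4.7.** *On $[0,1)$,*
$$\frac q{1-q^2}\le\ell'\le\lambda n+\frac1{1-q^2},\qquad \ell''\ge0 .$$

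**Proof.** Let $u_j=\kappa_j(q)$, with $u_0=q$, and define
$$n_j:=\big(\log\kappa'(u_j)\big)'=\frac{u_j'}{\pi\kappa'(u_j)\sqrt{1-u_j^2}},\qquad p_j:=\big(\log\kappa''(u_j)\big)'=\frac{u_ju_j'}{1-u_j^2}.$$
Then $n=\sum_{j<L}n_j$ and
$$n_j'=n_j\Big(\sum_{i<j}n_i+p_j-n_j\Big). \tag{4.10}$$

On $[0,1)$ we have $\frac12\le\kappa'\le1$ and $\kappa(u)\ge\max(u,1/\pi)$. It follows that $p_j\ge n_j/2$ for $j\ge1$. Since $\kappa$ maps the complex unit disc to itself, the Schwarz–Pick lemma gives $\kappa'(u)(1-u^2)\le1-\kappa(u)^2$. Hence $p_j\le1/(1-q^2)$ and
$$\frac{n_{j+1}}{n_j}=\frac{\kappa'(u_j)^2}{\kappa'(u_{j+1})}\sqrt{\frac{1-u_j^2}{1-u_{j+1}^2}}\le\sqrt{\kappa'(u_j)}\le1 .$$

Summing (4.10) and using the Cauchy–Schwarz inequality,
$$n\ell'=n'+n^2=\tfrac32\Big(n^2-\sum_{j<L}n_j^2\Big)+\sum_{j<L}n_jp_j\le\lambda n^2+\frac n{1-q^2}.$$
This is the upper bound.

The other two claims are clear for $L=1$, and we proceed by induction. Let $\bar n=n-n_0$ and $g=\log(\kappa_{L-1}''\circ\kappa)$. The induction hypothesis and the convexity of $\kappa$ give $g'\ge p_1$ and $g''\ge0$. In the decomposition
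$$\xi''=\kappa''\cdot(\kappa_{L-1}'\circ\kappa)+(\kappa')^2e^g$$
the two terms make up the fractions $n_0/n$ and $\bar n/n$ of the sum. Their logarithmic derivatives are $p_0+\bar n$ and $2n_0+g'$. Therefore
$$n\ell'\ge n_0p_0+\bar n\,(3n_0+p_1),\qquad n\ell''\ge n_0(p_0'+\bar n')+2\bar n\,n_0' .$$

Since $q\arccos q\le\sqrt{1-q^2}$, we have $p_0-p_1\le p_0(1-\kappa')\le\kappa''\le n_0$. The first inequality thus gives $\ell'\ge p_0$.

For the second, note that $n_0'\ge-n_0^2$ and $p_0'\ge(1-q^2)^{-1}\ge\frac{\pi^2}4n_0^2\ge2n_0^2$. By (4.10) and the bounds $p_j\ge n_j/2$ and $n_j\le n_0$,
$$\bar n'=n_0\bar n+\tfrac12\bar n^2+\sum_{1\le j<L}n_j\big(p_j-\tfrac32n_j\big)\ge\tfrac12\bar n^2 .$$
Hence $n\ell''\ge\frac12n_0(2n_0-\bar n)^2\ge0$. ∎

**Proof of (i).** With $y_0=64/25$ as in (4.5), let
$$b:=y_0\Big(\frac\lambda{\xi'}+\frac1{(1-q^2)\,\xi''}\Big)^{-1}.$$
Then $b\asymp Q^{1/2}$. Lemma 4.7 has three consequences.

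- We have $\omega=\ell'$.
- The quantity $y:=b\ell'/\xi''$ is at most $y_0$.
- The function $(1-q^2)(\xi'')^2$ is nondecreasing. Hence so is $b\xi''$, which means that $-b'/\xi''\le y$.

By (4.5), $\Theta(y)+b'/\xi''\ge(\Theta(y_0)/y_0-1)\,y$. This is bounded below by a positive constant on each $[q_-,1)$. So $b$ is a barrier.

Let $m=1/n$. Since $5/2<y_0$, condition (4.8) holds for all $r$ once we show that
$$D:=(m-q)\Big(\frac\lambda m+\frac1{1-q^2}\Big)\le\frac52 .$$
We may assume $m>q$, and then $D$ is increasing in $m$ and in $\lambda$. Lemma 4.7 gives $m'=1-m\ell'\le1-mq/(1-q^2)$. Writing $q=\sin\theta$ and integrating, we get $m\le(m_0+\theta)\cos\theta$ for any $m_0\ge m(0)$. Thus
$$D\le(m_0+\theta-\tan\theta)\Big(\frac\lambda{m_0+\theta}+\frac1{\cos\theta}\Big).$$

At $q=0$ we have $n_0=2/\pi$. We also have $n_j\ge2^{-j-1}$, because $u_j'\ge2^{-j}$ and $\pi\kappa'(u)\sqrt{1-u^2}=s\sin s\le2$ with $s=\pi-\arccos u$. So in this bound for $D$ we may use
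$$(\lambda,m_0)=(0,\tfrac\pi2),\quad(\tfrac34,\tfrac65),\quad(\tfrac32,1)\qquad\text{for }L=1,\quad L=2,\quad L\ge3\ \text{ respectively}.$$

For $L=1$, put $v=\cos\theta$. Then $\frac\pi2+\theta\le\pi-v$ and $\tan\theta\ge1/v-v$. Hence $D\le\pi/v-1/v^2\le\pi^2/4<5/2$.

For $L\ge2$, Taylor expansion and the AM–GM inequality give
$$\tan\theta-\theta+\tfrac\theta2\cos\theta\ge\tfrac\theta2+\tfrac2{15}\theta^5\ge\tfrac35\theta^2\ge m_0(1-\cos\theta).$$
Equivalently, $(m_0+\theta-\tan\theta)/\cos\theta\le m_0+\theta/2$. Therefore
$$D\le\frac{\lambda m_0}{m_0+\theta}+m_0+\frac\theta2 .$$
The right side is convex in $\theta$, and in both cases it is at most $5/2$ at $\theta=0$ and at $\theta=\pi/2$. Part (i) now follows from Step 2 of Section 4.3. ∎

**Proof of (ii).** By (i) and the symmetry of $T_1$, only the upper bound on the maximum remains. We use the formula of Chen and Sen [6, Theorem 1]. In our notation, it states that for a polynomial mixture $\xi$ of degree at least two, $\max_{\mathbb S^d}H$ converges in probability to
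$$\min_\zeta\ \frac12\Big(\xi'(0)\zeta(0)+\int_0^1\Big(\xi''\zeta+\frac1\zeta\Big)dq\Big).$$
The minimum is over continuous, positive, concave, nonincreasing functions $\zeta$ on $[0,1]$. By rotation invariance, the linear term of $H$ acts as an external field of strength $\sqrt{\xi'(0)}$.

Apply this to the truncations of $\kappa$, with $\zeta(q)=\kappa''(\max(q,q_*))^{-1/2}+\eta$. This function is admissible because $(\kappa'')^{-1/2}=\sqrt\pi\,(1-q^2)^{1/4}$ is concave and decreasing. The functional is at most
$$\frac12\Big(\frac{\kappa'(q_*)}{\sqrt{\kappa''(q_*)}}+q_*\sqrt{\kappa''(q_*)}\Big)+\int_{q_*}^1\sqrt{\kappa''}\,dq+\frac\eta2=E_*+\frac\eta2 .$$
The truncation error is small uniformly in $N$ by (4.1), and we let $\eta\to0$. Finally, $q_*=\sin\theta_*$ with $\tan\theta_*=\frac\pi2+\theta_*$, which gives $q_*\approx0.942$ and $E_*\approx0.991$. ∎

## Appendix A. Proof of Proposition 3.3

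We follow the standard method for level sets of Gaussian fields [16]. Let $x,y\in\mathbb S^d$ be at a small angle $\vartheta$, and put $u=\cos\vartheta$. Use orthonormal frames that are parallel along the geodesic from $x$ to $y$, with first vector tangent to it.

The $d$ pairs of corresponding components of $\nabla T(x)$ and $\nabla T(y)$ are independent, and all variances equal $\xi'(1)$. The covariance is $u\xi'(u)-(1-u^2)\xi''(u)$ for the first pair and $\xi'(u)$ for the others. By (3.1), each covariance falls short of $\xi'(1)$ by a quantity of exact order $\vartheta^{2(\beta-1)}$.

By Kolmogorov's criterion, $\nabla T$ is Hölder continuous of every order $h<\beta-1$. Cover the sphere by $O(\varepsilon^{-d})$ caps of radius $\varepsilon$. Almost surely, for small $\varepsilon$, every cap meeting $\operatorname{Crit}(T)$ has $|\nabla T|\le\varepsilon^h$ at its centre. The expected number of such centres is $O(\varepsilon^{-d(1-h)})$, and Fatou's lemma gives the upper bound. A set of Hausdorff dimension less than $1$ is totally disconnected.

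For the lower bound, consider on a fixed small cap the measures $\mu_n(dx)=n^d\,\mathbb I\{|\nabla T(x)|\le1/n\}\,dx$. The joint density of $\nabla T(x)$ and $\nabla T(y)$ is at most $C\vartheta^{-d(\beta-1)}$. So the mass of $\mu_n$ has mean bounded below and second moment bounded above. For each $s<(2-\beta)d$, its $s$-energy has bounded mean.

By the Paley–Zygmund and Markov inequalities, there is $p>0$, independent of $s$, such that with probability at least $p$ a subsequence of $(\mu_n)$ has mass bounded below and bounded $s$-energy. A weak limit is a nonzero measure on $\operatorname{Crit}(T)$ with finite $s$-energy. We conclude by Frostman's criterion, letting $s\uparrow(2-\beta)d$. ∎

## Appendix B. Proof of Lemma 4.6

Constants may depend on $\xi,\varepsilon,q_-,q_+$, and $N$ is large.

### B.1. Computations on covariances

Let $S_x=\sqrt{Q}\,(I-xx^\top)^{1/2}$, so that
$$|S_x^{-1}v|^2=\frac{|v|^2}Q+\frac{\langle x,v\rangle^2}{Q^2}.$$
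With this Riemannian metric, $\mathbb B$ is the Klein model of hyperbolic space. Its geodesics are segments, and its distance $\rho$ satisfies $\cosh\rho(x,y)=(1-\langle x,y\rangle)/\sqrt{Q_xQ_y}$. Differentiation shows that $\log Q_x$ and $\log|S_x^{-1}v|$ are Lipschitz in $x$ for $\rho$, with absolute constants. Since $\xi$ may also be singular at $-1$, we use the pseudometric $\rho_*(x,y)=\min(\rho(x,y),\rho(x,-y))$.

For $2\le j\le4$ and a $j$-tensor $Y$, let $\mathcal D_j(x,Y)=Q^{-\beta/2}\langle\nabla^jH(x),S_x^{\otimes j}Y\rangle$. We claim that
$$N\,\big|\mathbb E\,\mathcal D_j(x,Y)\,\mathcal D_k(y,Y')\big|\le C\,|Y|\,|Y'|\,e^{-(2-\beta)\rho_*(x,y)}. \tag{B.1}$$

Put $\Delta=1-|\langle x,y\rangle|$, which is at least $\frac12\max(Q_x,Q_y)$. Differentiating $\xi(\langle x,y\rangle)$ produces one term for each partial matching of the $j$ slots with the $k$ slots. A term with $i$ matched pairs is bounded by
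$$|\xi^{(j+k-i)}(\langle x,y\rangle)|\ \|S_xS_y\|_{\rm op}^i\,|S_xy|^{j-i}\,|S_yx|^{k-i}\,|Y|\,|Y'|.$$
By (3.1), the first factor is at most $C\Delta^{\beta-j-k+i}$. Also $\|S_x\|_{\rm op}\le\sqrt{Q_x}$ and $|S_xy|^2\le2Q_x\Delta$. After multiplication by $(Q_xQ_y)^{-\beta/2}$, the coefficient of $|Y||Y'|$ is at most
$$C\,(Q_x/\Delta)^{(j-\beta)/2}(Q_y/\Delta)^{(k-\beta)/2}\le C\big(\sqrt{Q_xQ_y}/\Delta\big)^{2-\beta}=C\,(\cosh\rho_*(x,y))^{\beta-2}.$$
This proves (B.1).

### B.2. Flagged cells

Fix a small $h\in(0,1]$ and a maximal subset $Z$ of $\{q\ge q_-\}$ that is $h$-separated for $\rho$. The cells $C_z=\{x:\rho(x,z)\le h\}$, $z\in Z$, are convex and cover $\{q\ge q_-\}$. For small $h$ they lie in $\{q\ge q_-/2\}$. A hyperbolic ball of radius $R$ has volume proportional to $\int_0^R\sinh^{N-1}$. Comparing volumes, we get
$$\#\{z\in Z:\rho_*(x,z)\le R\}\le e^{CNR}\qquad(x\in\mathbb B,\ R\ge1). \tag{B.2}$$

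Let $I_z=\{(x,v):x\in C_z,\ |S_z^{-1}v|=1\}$, with the distance $|S_z^{-1}(x-x')|+|S_z^{-1}(v-v')|$. It has $s$-nets of size $(C/s)^{2N}$ for $s\le 1$. For $i=(x,v)\in I_z$ set
$$X_i:=\big(\Pi_zA(x)\Pi_z,\ \Pi_z\,\partial_vA(x)\,\Pi_z/\|v\|_x\big),$$
and recall that $\partial_vA=(\xi'')^{-1/2}\big(\partial_v\nabla^2H-\ell'\langle x,v\rangle\nabla^2H\big)$.

On $I_z$ we have $\|S_x^{-1}\Pi_z\|_{\rm op}\le CQ^{-1/2}$. By (3.1) and (4.4), the scalars $(\xi'')^{-1/2}$, $\ell'\langle x,v\rangle$ and $\|v\|_x^{-1}$ are respectively $O(Q^{1-\beta/2})$, $O(1)$ and $O(1)$. So are their derivatives in $x$ along any $u$ with $|S_x^{-1}u|\le1$.

Hence, for a pair of matrices $Y$ of unit Hilbert–Schmidt norm, both $\langle Y,X_i\rangle$ and its derivative along such a $u$ have the form $\sum_{j=2}^4\mathcal D_j(x,Y_j)$ with $|Y_j|\le C$. Moreover, $X_i$ is affine in $v/\|v\|_x$. For unit $Y,Y'$, (B.1) therefore gives
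$$N\,\big|\mathbb E\langle Y,X_i\rangle\langle Y',X_{i'}\rangle\big|\le Ce^{-(2-\beta)\rho_*(z,z')}\qquad(i\in I_z,\ i'\in I_{z'}), \tag{B.3}$$
$$N\,\mathbb E\langle Y,X_i-X_{i'}\rangle^2\le C\operatorname{dist}(i,i')^2\qquad(i,i'\in I_z). \tag{B.4}$$

Fix $(x,v)$. For $y$ in the span of $x$ and $v$, the compression of $A(y)$ to $\{x,v,z\}^\perp$ is a corner of a GOE matrix. Its entries on and above the diagonal are independent processes in $y$, with correlation function
$$\exp\Big(\ell(\langle y,y'\rangle)-\tfrac12\ell(|y|^2)-\tfrac12\ell(|y'|^2)\Big)$$
near $x$. A unit-variance Gaussian process with this covariance is independent at $x$ of its derivative along $v$, and that derivative has variance $\|v\|_x^2$.

So $X_i$ can be coupled with a pair of independent GOE matrices from which it differs by bounded rank. By Lemma 4.5 and (S1), there is $c_0>0$ such that
$$D_i:=N^{-1/2}\operatorname{dist}_{\rm HS}\big(X_i,\ \mathcal G(\varepsilon/2,c_0N)\big)$$
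vanishes with probability at least $1/2$. By (B.3), $D_i$ is a $(C/N)$-Lipschitz function of the Gaussian coefficients $(G_p)$. Hence $\mathbb P(D_i>s)\le e^{-cN^2s^2}$.

Let $D_z=\sup_{i\in I_z}D_i$. The maximum of $D_i$ over a $1/N$-net has expectation $O(\sqrt{\log N/N})$. By (B.4) and Dudley's bound, the modulus of continuity at distance $1/N$ of each matrix entry of $X_i$ is $O(\sqrt{\log N}/N)$ in $L^2$. There are $2N^2$ entries. Therefore $\mathbb ED_z=O(\sqrt{\log N/N})$, uniformly in $z$.

Call $z$ *flagged* if $D_z\ge\varepsilon\sqrt{c_0}/4$. If $z$ is not flagged, then (S2) and (S1) show that property (a) holds throughout $C_z$, with $c_1=c_0/2$.

Call a finite set $F\subset Z$ *sparse* if $\sum_{z'\in F}e^{-(2-\beta)\rho_*(z,z')}\le2$ for all $z\in F$. For sparse $F$, the Lipschitz constant of $\sum_{z\in F}D_z$ is at most
$$N^{-1/2}\sup\Big(\operatorname{Var}\sum_{z\in F}\langle Y_z,X_{i_z}\rangle\Big)^{1/2}\le\frac{C\sqrt{|F|}}N .$$
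The supremum is over $i_z\in I_z$ and unit $Y_z$, and the inequality follows from (B.3). Gaussian concentration now yields
$$\mathbb P(\text{all points of }F\text{ are flagged})\le e^{-cN^2|F|}. \tag{B.5}$$

### B.3. Clusters of flagged cells

We organize the flagged cells in a hierarchy, in the spirit of [14]. Let $R_n=9^nR_0$, with $R_0$ a large constant. Distances in this subsection refer to $\rho_*$.

Let $Z_0$ be the set of flagged points. Let $Z_{n+1}$ consist of those $z\in Z_n$ for which there are ten points of $Z_n$ within $8R_n$ of $z$ and at mutual distances at least $3R_n$.

Unfolding the definition, each $z\in Z_n$ has a *witness*: a set of $10^n$ flagged points within $R_n$ of $z$. A witness of level $n+1$ is a union of ten witnesses of level $n$ at mutual distances at least $R_n$. Every possible witness is sparse, since $\sum_j10^{j+1}e^{-(2-\beta)R_j}\le1$ for $R_0$ large.

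Let $\nu_n$ be the largest number of possible witnesses of level $n$ for a given point. By (B.2), $\nu_0=1$ and $\nu_{n+1}\le(e^{8CNR_n}\nu_n)^{10}$. As $9<10$, this gives $\nu_n\le e^{CN10^n}$. By (B.5),
$$\mathbb P(z\in Z_n)\le e^{-cN^210^n}.$$
Using (B.2) again and summing over $n$, we find that w.h.p.
$$\rho(0,z)>5R_n\qquad\text{for all }n\ge0\text{ and }z\in Z_n . \tag{B.6}$$

### B.4. Construction of $\Phi$

Assume (B.6). Let $\mathcal N_n$ be a maximal subset of $Z_n$ that is $3R_n$-separated for $\rho_*$. Fix a smooth convex function $\chi$ with $\chi(u)=0$ for $u\le1$ and $\chi(u)=u-2$ for $u\ge3$. Define
$$\Phi(x):=\sum_{n\ge0}\ \sum_{z\in\mathcal N_n\cup(-\mathcal N_n)}2^{-n}\chi\big(u_{n,z}(x)\big),\qquad u_{n,z}(x):=\frac{\cosh 4R_n}{\cosh\rho(x,z)}.$$

A term of level $n$ vanishes when $\rho(x,z)\ge4R_n$. For $R_0$ large, it is at least $2$ when $\rho(x,z)\le\frac72R_n$. By (B.6), all terms of level $n$ vanish on $\{\rho(0,\cdot)\le R_n\}$. So the sum is locally finite and $\Phi$ is smooth. For $R_0$ large, $\Phi=0$ on $\{q\le q_+\}$.

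Let $x$ satisfy $q\ge q_-$ and $\Phi(x)\le1$. Then its $\rho_*$-distance from $\mathcal N_n$ exceeds $\frac72R_n$ for all $n$. A point in a flagged cell is within $1+3R_0\le\frac72R_0$ of $\mathcal N_0$. Hence $x$ lies in an unflagged cell, and (a) holds.

Moreover, at most nine points of $\mathcal N_n$ are within $\rho_*$-distance $4R_n$ of $x$. Otherwise one of them would belong to $Z_{n+1}$, and $x$ would be within $4R_n+3R_{n+1}\le\frac72R_{n+1}$ of $\mathcal N_{n+1}$. So at most $18$ terms of each level have $u_{n,z}(x)\ge1$.

It remains to prove (b). Write $u=u_{n,z}$ and $p=\sqrt Q\,\Pi_xz/(1-\langle x,z\rangle)$. We have $|p|\le1$, by the inequality $(1-a^2)(1-a'^2)\le(1-aa')^2$ with $a=|x|$ and $a'=\langle x,z\rangle/|x|$. For a unit vector $\delta\perp x$,
$$u(x+s\sqrt Q\,\delta)=u(x)\,\frac{\sqrt{1-s^2}}{1-s\langle\delta,p\rangle}.$$
Consequently
$$Q\,\langle\delta,\nabla^2(\chi\circ u)\delta\rangle=-u\chi'(u)+\big(2u\chi'(u)+u^2\chi''(u)\big)\langle\delta,p\rangle^2 .$$
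Convexity gives $u\chi'(u)\ge\chi(u)$. The coefficient of $\langle\delta,p\rangle^2$ lies between $0$ and $C(1+\chi(u))\,\mathbb I\{u\ge1\}$. Summing over all terms, we get
$$Q\,\langle\delta,\nabla^2\Phi\,\delta\rangle\le-\Phi+\langle\delta,B\delta\rangle,$$
where $B$ is positive semidefinite and $\operatorname{tr}B\le C(\Phi+18\sum_n2^{-n})\le C$. At most $C/\varepsilon$ eigenvalues of $B$ exceed $\varepsilon$, which proves (b). ∎

## Appendix C. Proof of Lemma 4.4

The iteration below is the spherical version of the one in [4, 20]. We include its analysis because we need continuity in $r$. Terms with index $-1$ are omitted throughout.

Put $\gamma=r/\sqrt{\xi'(r^2)}$, $q_0=0$ and $q_{j+1}=\gamma^2\xi'(q_j)$. The function $q/\xi'(q)$ is strictly increasing on $[0,q_*]$. Hence $q_j\uparrow r^2$, and by Dini's theorem the convergence is uniform in $r$. Let $\operatorname{pr}$ be the nearest-point projection onto the ball $\{q\le q_*\}$. Define $y_0=0$ and
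$$y_{j+1}=\operatorname{pr}\big(\gamma\nabla H(y_j)-\gamma^2\xi''(q_{j-1})\,y_{j-1}\big).$$
On the event (4.3), each map $r\mapsto y_j$ has a modulus of continuity independent of $N$.

Fix $r\ne0$. We compare $(y_j)$ with a sequence that has exactly orthogonal increments. Let $x_0=0$, $V_j=\operatorname{span}(x_1,\dots,x_j)$ and $\Delta_j=\xi'(q_j)-\xi'(q_{j-1})$. Let $g_j$ be the projection of $\nabla H(x_j)-\nabla H(x_{j-1})$ onto $V_j^\perp$, and put
$$x_{j+1}=x_j+\gamma\sqrt{\Delta_j}\;g_j/|g_j| .$$
Then $\langle x_i,x_j\rangle=q_{\min(i,j)}$.

For deterministic points with these inner products and $w\perp V_j$,
$$N\,\mathbb E\big[H(x)\,\langle w,g_j\rangle\big]=\langle w,x\rangle\big(\xi'(\langle x,x_j\rangle)-\xi'(\langle x,x_{j-1}\rangle)\big).$$
The gradient of the right side vanishes at $x_0,\dots,x_{j-1}$ and equals $\Delta_jw$ at $x_j$. So the linear functionals of $H$ revealed at step $j$ are orthogonal to those revealed earlier.

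By successive Gaussian conditioning, given $g_0,\dots,g_{j-1}$, the vector $g_j$ is centred Gaussian on $V_j^\perp$ with covariance $(\Delta_j/N)I$. The conditional mean of $H$ is
$$\bar H_j(x)=\sum_{i<j}\frac{\langle g_i,x\rangle}{\Delta_i}\big(\xi'(\langle x,x_i\rangle)-\xi'(\langle x,x_{i-1}\rangle)\big).$$
In particular $|g_i|^2\to\Delta_i$ and $g_i=(x_{i+1}-x_i)/\gamma+o(1)$, where $o(1)$ tends to $0$ in probability as $N\to\infty$. The sums telescope, and we get
$$\bar H_j(x_j)=\gamma\xi'(q_{j-1})+o(1),\qquad\nabla\bar H_j(x_j)=x_j/\gamma+\gamma\xi''(q_{j-1})\,x_{j-1}+o(1).$$

The conditional variances of $H(x_j)$ and of the $j$ components of $\nabla H(x_j)$ in $V_j$ are $O(1/N)$. The component of $\nabla H(x_j)$ in $V_j^\perp$ is $g_j$, because $g_i\in V_j$ for $i<j$. Hence
$$H(x_j)=\gamma\xi'(q_{j-1})+o(1),\qquad\nabla H(x_j)=x_{j+1}/\gamma+\gamma\xi''(q_{j-1})\,x_{j-1}+o(1). \tag{C.1}$$
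By (4.3) and induction on $j$, it follows that $y_j-x_j=o(1)$.

As $j\to\infty$, all inner products among $x_{j-1}/\gamma$, $x_j/\gamma$ and $x_{j+1}/\gamma$ tend to $\xi'(r^2)$, uniformly in $r$. Also $t_r=\gamma\sqrt{\xi''(r^2)}$. By (C.1), the limits in probability of $|y_j|^2$, $H(y_j)$ and $|M_{t_r}(y_j)|$ therefore tend, as $j\to\infty$ and uniformly in $r\ne0$, to
$$r^2,\qquad r\sqrt{\xi'(r^2)},\qquad(1+t_r^2-2t_r^2)\sqrt{\xi'(r^2)} .$$

Fix $j$ so large that, for each $r\ne0$, the point $y_j$ satisfies (4.7) w.h.p. with $\eta/2$ in place of $\eta$. On the event (4.3), the left side of (4.7) is uniformly continuous in $(r,y)$, with a modulus independent of $N$. The required curve is the linear interpolation of $y_j$ on a sufficiently fine finite grid that contains $\pm r_*$ and avoids $0$. ∎
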